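# ON AN OPEN SET OF ARRAYS FOR WHICH ALTERNATING LEAST SQUARES ALMOST SURELY MISSES THE CANDECOMP/PARAFAC INFIMUM

Claude

*Autonomous unpublished manuscript*

The CANDECOMP/PARAFAC (CP) model with $R$ factors is usually fitted by alternating least squares (ALS) from many random starts, in the expectation that some run will bring the criterion down to its infimum. We examine this expectation for real arrays whose three dimensions are at least $R$. It is correct for almost every such array that has an optimal CP solution. Our main result is that it can fail with probability one otherwise. For every $R\ge 1180$ there is a nonempty open set of arrays for which, from almost every start, the criterion values of ALS converge to a number strictly above the infimum. Local minima do not explain this failure: almost all runs that come close to the infimum degenerate, and their fitted arrays converge to non-stationary points.

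Key words: Candecomp, Parafac, alternating least squares, degeneracy, random starts.

## 1. Introduction

The CANDECOMP/PARAFAC (CP) model (Carroll & Chang, 1970; Harshman, 1970) approximates a real $I\times J\times K$ array $X$ by a sum of $R$ outer products,

$$[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r . \tag{1}$$

The parameters $\theta=(\mathbf A,\mathbf B,\mathbf C)$ are estimated by minimizing $f(\theta)=\|X-[\![\theta]\!]\|^2$. The standard algorithm is alternating least squares (ALS), which minimizes $f$ over $\mathbf A$, $\mathbf B$, and $\mathbf C$ in turn.

The criterion need not attain its infimum, and this can happen on a set of arrays of positive volume (De Silva & Lim, 2008). Krijnen, Dijkstra, and Stegeman (2008) proved that, in that case, every sequence with $f(\theta_n)\downarrow\inf f$ degenerates: some factors grow without bound and the parameter matrices approach rank deficiency. Their theorem describes an algorithm only if the algorithm produces such a sequence. In practice one relies on random starts for this, and so assumes that a random start succeeds with positive probability.

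The convergence theory of ALS does not settle this assumption. Uschmajew (2012) proved local convergence to nondegenerate local minima, and Hu, Iwen, Needell, and Wang (2025) gave quantitative local results. Espig, Hackbusch, and Khachatryan (2015) showed that accumulation points are critical if the parameters are bounded and a rank condition holds. None of these results applies to diverging factors.

On the negative side, Powell (1973) showed for other functions that coordinate descent may fail to approach a stationary point; see Li, Kindermann, and Navasca (2013) for a discussion in the context of CP. Paatero (2000) and Stegeman (2007) found arrays for which some runs degenerate at a suboptimal level, but for those arrays other starts succeed. We know of no earlier example in which ALS fails from almost every start.

Here we show that such arrays exist and that they contain an open set. In Section 3, we verify the assumption for almost all arrays that have an optimal solution, provided $I,J,K\ge R$. In Section 4, we state the main result, which refutes it on an open set whenever $I,J,K\ge R\ge1180$. The proof occupies Sections 5–7, and Section 8 contains a discussion.

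## 2. Notation

Let $\mathcal S$ be the set of arrays of the form (1), and $\overline{\mathcal S}$ its closure. We call $Y\in\overline{\mathcal S}$ *stationary* if $\|X-\cdot\|^2$ has derivative zero at $Y$ along every differentiable curve in $\overline{\mathcal S}$ through $Y$. The *magnitude* of factor $r$ is $\|\mathbf a_r\|\|\mathbf b_r\|\|\mathbf c_r\|$.

A *sweep* of ALS consists of the three exact least squares updates, and $\theta_n$ is the result of $n$ sweeps from $\theta_0$. When the updates are unique, reordering the factors or rescaling and counterscaling columns does not affect the fitted arrays.

We write $*$ for the element-wise product, and $a\asymp b$ if each quantity is at most a constant multiple of the other. "Almost every" and "null set" refer to Lebesgue measure. We use standard facts on semialgebraic sets (Bochnak, Coste, & Roy, 1998).

A triple $g=(g_1,g_2,g_3)$ of nonsingular matrices acts by $g\cdot\theta=(g_1\mathbf A,g_2\mathbf B,g_3\mathbf C)$, and correspondingly on arrays. Let $Y_{(i)}$ be the unfolding of $Y$ whose rows are indexed by mode $i$, and put

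$$\Gamma_i(Y)=(X-Y)_{(i)}Y_{(i)}',\qquad \Gamma=(\Gamma_1,\Gamma_2,\Gamma_3).$$

Then $-2\Gamma(Y)$ is the gradient of $g\mapsto\|X-g\cdot Y\|^2$ at the identity.

**Lemma 1.** *Let $Y^*\in\overline{\mathcal S}$ have three unfoldings of rank $R$, and let $\Gamma(Y^*)=0$. For $Y\in\overline{\mathcal S}$ near $Y^*$ there is a triple $g(Y)$, analytic in $Y$, such that a sweep takes every $\theta$ with $[\![\theta]\!]=Y$ to $g(Y)\cdot\theta$. Moreover,*

$$\|g(Y)-\mathrm{Id}\|\asymp\|\Gamma(Y)\|,\qquad \|X-Y\|^2-\|X-g(Y)\cdot Y\|^2\asymp\|\Gamma(Y)\|^2. \tag{2}$$

**Proof:** Near $Y^*$ all unfoldings have rank $R$, so their Moore–Penrose inverses are analytic. The vectors $\mathbf c_r\otimes\mathbf b_r$ form a basis of the row space of $Y_{(1)}$. Hence the first update is unique and replaces $Y_{(1)}$ by $X_{(1)}Y_{(1)}^+Y_{(1)}$. That is, it multiplies $\mathbf A$ by

$$g_1=\mathrm{Id}+(X-Y)_{(1)}Y_{(1)}^+ .$$

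The other updates are analogous. If $Y=Y_0,Y_1,Y_2,Y_3$ are the successive arrays, then $\|g_i-\mathrm{Id}\|\asymp\|Y_i-Y_{i-1}\|\asymp\|\Gamma_i(Y_{i-1})\|$. Since $\Gamma$ is locally Lipschitz, $\sum_i\|Y_i-Y_{i-1}\|\asymp\|\Gamma(Y)\|$. By Pythagoras' theorem, the criterion decreases by $\sum_i\|Y_i-Y_{i-1}\|^2$. □

## 3. When an Optimal CP Solution Exists

The following result is close to the local theorem of Uschmajew (2012). We include it to show that, for almost all arrays of the sizes considered, the failure described in Section 4 requires non-existence.

**Theorem 1.** *Let $I,J,K\ge R$. For almost every $X$ the following holds. If $f$ attains its infimum, then there is $\gamma>\inf f$ such that $f(\theta_n)\downarrow\inf f$ whenever $f(\theta_0)<\gamma$.*

**Proof:** Almost every $X$ has a unique nearest point $Y$ in $\overline{\mathcal S}$ (see Friedland & Stawiska, 2016). The nearest point map is semialgebraic. We may therefore assume that, near $X$, it is analytic, its derivative has constant rank, and its values have constant unfolding ranks. Its local image is then a manifold $\mathcal Y$. The fiber through $X$ lies in the affine normal space of $\mathcal Y$ at $Y$ and has the same dimension, so it is open in that space.

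Let $Y=[\![\mathbf A,\mathbf B,\mathbf C]\!]$. We claim that its unfoldings have rank $R$. If $Y=X$, this holds outside a null set. Otherwise the vectors $\mathbf c_r\otimes\mathbf b_r$ are independent, since a redundant factor could be used to reduce the residual.

Suppose that $Y_{(1)}$ has rank less than $R$. Choose $a\neq0$ orthogonal to its columns, and $z\ne0$ in the span of the $\mathbf c_r\otimes\mathbf b_r$ and orthogonal to its rows. The array $Z$ with $Z_{(1)}=az'$ is normal to $\mathcal Y$, so $Y$ is nearest to $X+\varepsilon Z$ for all small $\varepsilon$. But $Y+\varepsilon Z\in\mathcal S$ is strictly nearer for one sign of $\varepsilon$. This proves the claim.

The arrays (1) with three parameter matrices of rank $R$ form one orbit of the triples $g$. This orbit is a manifold and is open in its closure $\overline{\mathcal S}$. The criterion has finitely many critical values on it. Choose $\gamma$ below all critical values other than the minimum, and so small that Lemma 1 applies on $\{Y'\in\overline{\mathcal S}:\|X-Y'\|^2\le\gamma\}$ and this set lies in the orbit. By (2), $\Gamma$ vanishes at each accumulation point of the fitted arrays. Such a point is critical, and hence optimal. □

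## 4. When ALS Misses the Infimum

Our main result is the following.

**Theorem 2.** *Let $I,J,K\ge R\ge1180$. There is a nonempty open set of $I\times J\times K$ arrays such that the following statements hold for every $X$ in this set.*

*(i) The criterion $f$ does not attain its infimum.*

*(ii) For almost every $\theta_0$, all ALS updates are unique and $\lim_n f(\theta_n)>\inf f$.*

*(iii) There is $\gamma>\inf f$ such that, whenever $f(\theta_0)<\gamma$, the fitted arrays converge and all $R$ magnitudes are $\asymp n^{3/5}$. For almost every such $\theta_0$, the limit is not stationary.*

*(iv) For each array $Y$ with $\|X-Y\|^2<\gamma$, the starts whose fitted arrays converge to $Y$ form a null set.*

**Corollary 1.** *Let $X$ be as in Theorem 2, and draw infinitely many independent starts from a distribution with a density. With probability one, no run converges to the infimum, and no two runs that get below $\gamma$ converge to the same array.*

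**Proof:** Apply (ii) to each run, and apply (iii), (iv), and Fubini's theorem to each pair of runs. □

The idea of the proof is as follows. Diverging factors of magnitude $1/\delta$ must nearly cancel, so after normalization they approach a decomposition of the zero array. Such decompositions can come in continuous families. Moving within a family changes the fit, but it requires changing several parameter matrices together. An update of one matrix can move only slowly in this direction, and the total movement of ALS turns out to be finite. The run therefore stops at a member of the family that depends on the start.

For this to decide the global problem on an open set of data, the infimum must be located on such a family. We achieve this by giving $\overline{\mathcal S}$ a cuspidal edge there.

## 5. A Decomposition of the Zero Array

Perturbing a decomposition of zero is a known way to produce degeneracies; see, for example, Stegeman and De Lathauwer (2011). To control the perturbations, we encode arithmetic by collinear points. This technique is due to von Staudt and underlies the universality theorem of Mnëv (1988); see also Lee and Vakil (2013).

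Consider the 14 equations

$$\begin{gathered}
\xi_2=1+1,\quad \xi_3=\xi_2+1,\quad \xi_4=\xi_2\xi_2,\quad \xi_9=\xi_3\xi_3,\quad 0=\xi_{-1}+1,\\
\xi_{1/2}=\xi_{-1/2}+1,\quad \xi_{-2}=\xi_4\xi_{-1/2},\quad \xi_{-1}=\xi_{1/2}\xi_{-2},\\
\xi_{2/3}=\xi_{-1/3}+1,\quad \xi_{-2/9}=\xi_{-1/3}\xi_{2/3},\quad \xi_{-2/3}=\xi_3\xi_{-2/9},\\
\xi_{1/3}=\xi_{-2/3}+1,\quad \xi_{-3}=\xi_9\xi_{-1/3},\quad \xi_{-1}=\xi_{1/3}\xi_{-3}.
\end{gathered}\tag{3}$$

They have the solution $\xi_j=j$. Put $x=3\xi_{-1/3}+1$ and $y=2\xi_{-1/2}+1$. Eliminating the other unknowns by substitution leaves exactly $x^3=y^2=0$.

We regard nonzero vectors of $\mathbb R^{16}$ as projective points. On the line $\ell$ spanned by $e_1,e_2$, take the point $e_2$, labelled $\infty$, and the points $e_1+je_2$, labelled $j$, where $j$ is $0$, $1$, or a subscript in (3). These 17 points are distinct.

Give each equation its own basis vector $e\in\{e_3,\dots,e_{16}\}$ and a quadrangle with vertices $e+v_1,\dots,e+v_4$. Here $v_i\in\operatorname{span}(e_1,e_2)$ is given in the table, evaluated at $\xi_j=j$.

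| Operation | $v_1,v_2,v_3,v_4$ | Sides 12, 13, 23, 14, 24, 34 meet $\ell$ in |
|---|---|---|
| $\alpha+\beta$ | $(0,0),(1,0),(1,\alpha),(0,-\beta)$ | $0,\ \alpha,\ \infty,\ \infty,\ \beta,\ \alpha+\beta$ |
| $\alpha\beta$ | $(-1,0),(-1/\alpha,0),(0,1),(0,\beta)$ | $0,\ 1,\ \alpha,\ \beta,\ \alpha\beta,\ \infty$ |

Suppose the points are perturbed, with those on $\ell$ remaining collinear and with coordinates normalized by $0,1,\infty$. The collinearities of the first five sides determine the last two vertices from the first two, up to scale. The sixth is then equivalent to the corresponding equation in (3). Only division by quantities that are nonzero before the perturbation is needed.

Let $H_0$ index all 73 points. Let $H_1,\dots,H_{85}$ index the points on $\ell$ and on each of the 84 sides. For each $k=0,\dots,85$, add two new coordinates to the space. Let $\Pi_k$ be the span of these two directions and the points in $H_k$. Thus $\dim\Pi_0=18$ and $\dim\Pi_k=4$ for $k\ge1$.

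Choose generic *private* points in $\Pi_k$, indexed by $Q_k$, with $|Q_k|=11$ for $k\geq1$ and $|Q_0|=R-1008\ge172$. Put $P_k=H_k\cup Q_k$. We now have $R$ pairwise non-proportional vectors $a_r$, and $a_r\in\Pi_k$ if and only if $r\in P_k$. The quadratic forms on $\Pi_k$ form a space of dimension 171 or 10. By genericity, no nonzero quadratic form on $\Pi_k$ vanishes at all but one of its private points.

Let $A_0$ have columns $a_r$ and row space $U$. We identify a linear form $u$ with the vector $(u(a_r))_r\in U$. Let $C_0$ have as rows the indicator vectors $\pi_k$ of the sets $P_k$, and let $W$ be its row space. Write $U*W$ for the span of all element-wise products. Let the rows of $B_0$ be a basis of $V=(U*W)^\perp$. Then

$$[\![A_0,B_0,C_0]\!]=0.$$

We denote the columns of $B_0$ and $C_0$ by $b_r$ and $c_r$. Two facts will be used repeatedly.

**(P1)** An element $\sum_k u_k*\pi_k$ of $U*W$ equals $u_k$ on $Q_k$. Hence it is zero if it vanishes at all private indices but at most one. In particular, $U*W$ contains no coordinate vector, so every $b_r$ is nonzero.

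**(P2)** Let $U'$ be a space of linear forms on $\Pi_k$ with $\dim U'\ge2$. Suppose that, on $Q_k$ with at most one fixed index omitted, $d*u$ agrees with a linear form $\hat u$ for every $u\in U'$. Then $\hat u=\lambda u$ for a single number $\lambda$. Indeed, for independent $u,v\in U'$, the quadratic form $u\hat v-v\hat u$ vanishes at these points. It is therefore zero, and the claim follows by unique factorization.

**Lemma 2.** *Let $L_0=\operatorname{span}\{a_r\circ b_r\}$.*

*(a) The spaces of linear relations among the $b_r\circ c_r$, among the $a_r\circ c_r$, and among the $a_r\circ b_r$ are $U$, $V$, and $W$, respectively.*

*(b) Every rank-1 matrix in $L_0$ is a multiple of some $a_j\circ b_j$. Every matrix in $L_0$ of the form $a\circ b_j+a_j\circ b$ is a multiple of $a_j\circ b_j$.*

*(c) If a matrix $S$ satisfies $b_r\circ Sc_r\in\operatorname{span}\{b_j\circ c_j\}$ for all $r$, then $S$ is a multiple of the identity.*

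**Proof:** We start with (b). Let $Z=\sum d_r\,a_r\circ b_r$, and note that $\ker B_0=U*W$. If $Z=a\circ b$, then $d*u\in U*W$ whenever $u(a)=0$. If $Z=a\circ b_j+a_j\circ b$, then $d*u$ agrees with an element of $U*W$ outside index $j$ whenever $u(a_j)=0$.

By (P2), we can subtract an element of $W$ from $d$ so that these elements of $U*W$ vanish at all private indices, except possibly $j$. This does not change $Z$. By (P1), the elements are then zero. Hence $d_r=0$ unless $a_r$ is proportional to $a$ in the first case, or $r=j$ in the second. This proves (b).

Taking $Z=0$, with $a$ proportional to no $a_r$, proves the third statement of (a). The second is the definition of $V$. For the first, $d$ is a relation precisely when $d*\pi_k\in U*W$ for all $k$. Since $d*\pi_k$ vanishes on the other private sets, it then equals $u_k*\pi_k$ for a form $u_k$ on $\Pi_k$. The forms $u_k$ and $u_0$ agree on $H_k$, so all $u_k$ are restrictions of one linear form. Thus $d\in U$.

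For (c), let $\pi_k^S=\sum_lS_{kl}\pi_l$. By assumption, $\sum v_k*\pi_k=0$ with $v_k\in V$ implies $\sum v_k*\pi_k^S=0$. A nonzero relation $v$ among the points of $Q_l$ lies in $V$ and has $v*\pi_k=0$ for $k\ne l$. Hence $S_{kl}=0$.

Next take a nonzero relation among the collinear points of $H_k$, where $k\geq1$. Extend it to $v\in V$ by choosing suitable entries on the sets $Q_l$, $l\ne0,k$, and zeros elsewhere. Then $v*\pi_0=v*\pi_k\ne0$, so $S_{00}=S_{kk}$. □

For triples $z=(A,B,C)$ near $z_0=(A_0,B_0,C_0)$, put $\Phi(z)=[\![A,B,C]\!]$. Call two triples *equivalent* if they differ by left multiplications and by rescaling and counterscaling of columns, all close to the identity. Call $z$ *normalized* if one selected nonzero entry in each column of $A$ and of $B$ has the same value as in $z_0$.

**Lemma 3.** *The normalized triples near $z_0$ have analytic coordinates $(h,x,y,\zeta,m)$, centered at $z_0$, with $x,y$ scalar and $\dim m\ge1$, such that*

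*(a) the equivalence classes are locally the sets on which $(x,y,\zeta,m)$ is constant;*

*(b) the entries of $\Phi$ generate the same ideal of analytic germs as $x^3$, $y^2$, and the entries of $\zeta$.*

**Proof:** To determine the ideal, we solve $\Phi(z)=0$, without normalization, over an arbitrary analytic local algebra. Let $\mathfrak m$ be its maximal ideal, and let $z\equiv z_0\pmod{\mathfrak m}$ be a solution.

Fix $r_k\in Q_k$. Change the basis of the rows $\tilde\pi_k$ of $C$ so that $\tilde\pi_k(r_l)$ is $1$ for $k=l$ and $0$ otherwise. Let $\mathfrak j$ be the ideal generated by all $\tilde\pi_k(r)$ with $r\notin P_k$. We first show that $\mathfrak j=0$.

For each $k$, choose real linear forms that restrict to a basis of the forms on $\Pi_k$. Evaluate them on the columns of $A$ and multiply by $\tilde\pi_k$. By Nakayama's lemma, the resulting vectors form a basis of $\ker B$. Fix $l$ and a real form $\bar u$ vanishing on $\Pi_l$. Expand $\bar u*\tilde\pi_l$ in this basis and move the terms with $k=l$ to the left. This gives

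$$u*\tilde\pi_l=\sum_{k\ne l}u_k*\tilde\pi_k,\qquad u\equiv\bar u\pmod{\mathfrak m}. \tag{4}$$

Reading (4) on $Q_k$ modulo $\mathfrak j$ shows that the coefficients of $u_k$ lie in $\mathfrak j$. Let $\chi$ be a real linear functional on $\mathfrak j/\mathfrak m\mathfrak j$, and put $d_r=\chi(\tilde\pi_l(r))$ for $r\notin P_l$. Then

$$d_r\,\bar u(a_r)=\sum_{k\ne l}\chi(u_k)(a_r)\,\pi_k(r),\qquad r\notin P_l .$$

As $\bar u$ varies, (P2) shows that $d$ is constant on each $Q_k$, $k\neq l$. The constant is $d_{r_k}=0$. Hence $\chi(u_k)=0$, and $d_r\bar u(a_r)=0$ for all $r\notin P_l$. Since $a_r\notin\Pi_l$, we get $d=0$. Thus $\mathfrak j=\mathfrak m\mathfrak j$, and $\mathfrak j=0$ by Nakayama's lemma.

Now (4) says that the columns of $A$ in $P_l$ lie in a free direct summand $\tilde\Pi_l$ that reduces to $\Pi_l$. For $k\ge1$, the module $\tilde\Pi_k$ has a basis of two columns from $H_k$ and two from $Q_k$, and the latter two are independent modulo $\tilde\Pi_0$. Since $H_k\subset P_0$, the columns in $H_k$ are collinear.

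Conversely, let the columns in $H_0$ satisfy these collinearities. They are described by a solution of (3) and free parameters, and they span a free summand of rank 16. The remaining data of a solution are free:

- two private columns for each $k$, which determine $\tilde\Pi_k$;
- the coordinates of the other private columns in $\tilde\Pi_k$;
- the entries of $\tilde\pi_k$ on $P_k\setminus\{r_k\}$;
- the bases of the row spaces of $B$ and $C$, these spaces being determined by the preceding data.

Therefore the quotient by the ideal of $\Phi$ is isomorphic to $\mathbb R\{x,y,\eta\}/(x^3,y^2)$, where $\eta$ collects the free parameters. Lift $x,y,\eta$ to functions of $z$ and complete them to coordinates by functions $\zeta$. After subtracting functions of $(x,y,\eta)$, we may take $\zeta$ in the ideal. The ideal is then $(x^3,y^2,\zeta)$.

A diagonal matrix that maps $U$ into itself is constant on each $P_k$ by (P2), and is therefore scalar. The same holds for $W$, by considering supports. Hence the only infinitesimal equivalences fixing $z_0$ are scalar ones that fix every triple. The equivalence classes thus have constant dimension near $z_0$.

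The class of $z_0$ lies in $\{x=y=\zeta=0\}$. So $x,y,\zeta$ have independent differentials on a transversal slice of normalized triples. Complete them by $m$ to coordinates on the slice, extend all four as constants along the classes, and let $h$ be coordinates along the classes. Equivalences act on $\Phi$ by invertible linear maps, so (a) and (b) follow.

Finally, move one private point in $\Pi_1$ to a non-proportional position and adjust $B$. This gives another solution. It is not equivalent to $z_0$, because by (P2) a linear map of $\Pi_1$ with the other ten private points as eigenvectors is scalar. Hence $\dim m\ge1$. □

## 6. The CP Model Near a Boundary Array

Select index sets $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of column bases of $A_0,B_0,C_0$. Consider parameter matrices

$$\mathbf A=\begin{pmatrix}A\\N_1A+\delta\tilde A\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}B\\N_2B+\delta\tilde B\end{pmatrix},\quad
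\mathbf C=\frac1\delta\begin{pmatrix}C\\N_3C+\delta\tilde C\end{pmatrix}, \tag{5}$$

where $z=(A,B,C)$ is normalized and $\tilde A,\tilde B,\tilde C$ vanish in the columns $\mathcal J_1,\mathcal J_2,\mathcal J_3$, respectively. Since $I,J,K\ge R$, we can choose base values $\tilde A_0,\tilde B_0,\tilde C_0$ whose other columns are independent. The rows of $A_0$ and $\tilde A_0$ together then span $\mathbb R^R$, and likewise in the other modes. To identify $\delta$, we keep one nonzero entry of $\tilde A$ at its base value.

Partition arrays into blocks $Y^{ijk}$, $i,j,k\in\{1,2\}$, as in (5). If all $N_i$ are zero, the array of (5) has blocks

$$Y^{111}=M=\Phi(z)/\delta,\quad Y^{211}=[\![\tilde A,B,C]\!],\quad Y^{121}=[\![A,\tilde B,C]\!],\quad Y^{112}=[\![A,B,\tilde C]\!]. \tag{6}$$

Its other blocks are polynomials divisible by $\delta$. In general, this array is multiplied in mode $i$ by $\left(\begin{smallmatrix}\mathrm{Id}&0\\N_i&\mathrm{Id}\end{smallmatrix}\right)$. The relation $\Phi(z)=\delta M$ is an instance of the deformation to the normal cone (Fulton, 1984).

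Now substitute

$$x=t^2,\qquad y=(1+w)t^3,\qquad \zeta=t^6\nu,\qquad \delta=\lambda t^6. \tag{7}$$

Let $s$ collect $h$, $\nu$, $\lambda-1$, the $N_i$, and the deviations of $\tilde A,\tilde B,\tilde C$ from their base values. Put $p=(s,w,m,t)$ and denote (5) by $\theta(p)$. For $t\ne0$, the variables $p$ and the $2R$ column scalings are local coordinates on the whole parameter space.

By Lemma 3(b), the entries of $M$ and of

$$(x^3,y^2,\zeta)/\delta=\big(1,(1+w)^2,\nu\big)/\lambda \tag{8}$$

are linear combinations of each other, with coefficients analytic in $z$. Hence $\Psi(p)=[\![\theta(p)]\!]$ extends analytically to $t=0$. Put $T=\Psi(0)\in\overline{\mathcal S}$.

Let $L$ be the span of the frontal slices of $T$. The slices in the second block span $L_0$, placed in the upper left corner. A nontrivial combination of slices in the first block has upper right block $A_0\operatorname{diag}(d)\tilde B_0'$, with $0\ne d\in W$. Since $A_0\operatorname{diag}(d)B_0'=0$, this block has the rank of $A_0\operatorname{diag}(d)$, which is at least 4. Thus $\dim L=R$, and every matrix of rank at most 2 in $L$ lies in $L_0$. In particular, Lemma 2(b) holds for $L$.

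The same argument, using Lemma 2(a) and $a_r,b_r\ne0$, shows that the other two unfoldings of $T$ have rank $R$. It also shows that the frontal slices of $T^{211}$ are independent.

The next lemma says that no CP solution near $T$ has been overlooked.

**Lemma 4.** *For each neighborhood $\mathcal N$ of $p=0$ there is $\rho>0$ with the following property. Every $\theta$ with $\|[\![\theta]\!]-T\|<\rho$ equals $\theta(p)$, up to order and scaling, for some $p\in\mathcal N$ with $t\ne0$.*

**Proof:** Take a sequence with $[\![\mathbf A,\mathbf B,\mathbf C]\!]\to T$. It suffices to represent a subsequence with $p\to0$. We omit the sequence index and pass to subsequences freely.

The matrices $\mathbf a_r\circ\mathbf b_r$ eventually form a basis of the span of the frontal slices, and this span tends to $L$. By Lemma 2(b), each of them tends in direction to some $a_j\circ b_j$. Two cannot have the same limit. Otherwise, after scaling them to unit length and matching signs, their normalized difference would tend to a nonzero matrix $a\circ b_j+a_j\circ b\in L$ orthogonal to $a_j\circ b_j$, contrary to Lemma 2(b).

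After reordering and rescaling, the upper blocks $A,B$ are therefore normalized and tend to $A_0,B_0$, while the lower blocks tend to zero. Write the lower blocks as $N_1A+\hat A$ and $N_2B+\hat B$, with $\hat A,\hat B$ vanishing on $\mathcal J_1,\mathcal J_2$. Then $N_1,N_2,\hat A,\hat B\to0$. We may remove $N_1,N_2$ by multiplications tending to the identity. Let $C^1,C^2$ be the blocks of $\mathbf C$. We have

$$\begin{gathered}{}[\![A,B,C^1]\!]\to T^{111},\quad [\![\hat A,B,C^1]\!]\to T^{211},\quad [\![A,\hat B,C^1]\!]\to T^{121},\\ [\![A,B,C^2]\!]\to T^{112},\quad [\![\hat A,B,C^2]\!]\to0.\end{gathered} \tag{9}$$

By the second limit, the smallest singular value of $C^1$ tends to infinity. By the first limit and Lemma 2(a), its row space tends to $W$. Hence $SC^1\to C_0$ for nonsingular matrices $S\to0$. Put $\delta=\|S\|$ and let $S/\delta\to S_\infty\ne0$. Then

$$[\![\hat A/\delta,B,SC^1]\!]\to[\![\tilde A_0,B_0,S_\infty C_0]\!].$$

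The matrices $b_r\circ c_r$, $r\notin\mathcal J_1$, are independent by Lemma 2(a). So $\hat A/\delta$ converges, and the mode-1 slices of the right side lie in $\operatorname{span}\{b_r\circ c_r\}$. Also $[\![A_0,B_0,S_\infty C_0]\!]=0$. Since the rows of $A_0$ and $\tilde A_0$ span $\mathbb R^R$, Lemma 2(c) shows that $S_\infty$ is scalar.

Rescale $\delta$ so that $S_\infty=\mathrm{Id}$. Then $C=\delta C^1\to C_0$, $\hat A/\delta\to\tilde A_0$, and, by the third limit in (9), $\hat B/\delta\to\tilde B_0$. A further factor tending to 1 normalizes the selected entry of $\hat A/\delta$.

Write $C^2=N_3C^1+\tilde C$, with $\tilde C$ vanishing on $\mathcal J_3$. The fourth limit in (9) gives $\|\tilde C\|=O(1+\|N_3\|)$, and the fifth gives $\|N_3\|=o(1+\|\tilde C\|)$. Hence $N_3\to0$ and $\tilde C\to\tilde C_0$.

We have obtained (5), with $\Phi(z)/\delta\to T^{111}$. By Lemma 3(b) and (8), $(x^3,y^2,\zeta)/\delta\to(1,1,0)$. In particular, $\delta>0$ and $x>0$ eventually. With $t=\operatorname{sign}(y)\sqrt x$ we obtain (7), and $p\to0$. □

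**Lemma 5.** *Put $q=(s,w,m)$. Then $\Psi(q,t)=\hat\Psi(q,t^2)+O(t^3)$, where $\hat\Psi$ is analytic and has injective derivative at $0$.*

**Proof:** Express $M$ through the right side of (8). Define $\hat\Psi(q,x)$ by setting $y=\zeta=\delta=0$ and leaving $x$ free. The expansion follows from (7).

Suppose that the derivative of $\hat\Psi$ vanishes in some direction, and denote derivatives in this direction by dots. We have $\Phi(z)=O(x^3)$, and the rows of $C$ and $\tilde C$ span $\mathbb R^R$. By (6), the outer product of the $r$th columns of $\binom{A}{N_1A}$ and $\binom{B}{N_2B}$ is thus an analytic combination of the frontal slices of $\hat\Psi$, up to $O(x^3)$. Its derivative therefore lies in $L$. Lemma 2(b) and the normalization give $\dot A=\dot B=0$ and $\dot N_1=\dot N_2=0$.

Block $212$ now gives $\dot N_3=0$, and block $112$ gives $\dot{\tilde C}=0$. From $\dot\Phi=0$ and Lemma 2(a) we get $\dot C=SC_0$ for some $S$. Block $211$ reads

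$$[\![\dot{\tilde A},B_0,C_0]\!]+[\![\tilde A_0,B_0,SC_0]\!]=0 .$$

By Lemma 2(c), $S=\sigma\,\mathrm{Id}$, and then $\dot{\tilde A}=-\sigma\tilde A_0$. The fixed entry of $\tilde A$ forces $\sigma=0$. Block $121$ gives $\dot{\tilde B}=0$. Finally, $\dot z=0$ and $\dot M=0$ give $\dot\lambda=\dot w=\dot\nu=0$ by (8). □

The last lemma of this section gives the speed at which the updates in Lemma 1 can move each coordinate. In the order $(s,w,m,t)$, let

$$D(t)=\operatorname{diag}(\mathrm{Id},\ t^3,\ t^6\,\mathrm{Id},\ t^5).$$

**Lemma 6.** *For $g$ near the identity and $p$ near $0$, there is an analytic function $\vartheta(g,p)$ with $\vartheta(\mathrm{Id},p)=0$ such that*

$$g\cdot\Psi(p)=\Psi\big(p+D(t)\vartheta(g,p)\big).$$

*For $t\ne0$, the same identity holds for $\theta(p)$ up to scaling. The derivative $\partial_g\vartheta(\mathrm{Id},p)$ is surjective.*

**Proof:** Partition $g_1$ into blocks $g^{ij}$, and put $O_1=g^{11}+g^{12}N_1$ and $E_1=O_1^{-1}g^{12}$. Then $g_1\mathbf A$ has the form (5), with $A$, $N_1$, $\tilde A$ replaced by

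$$O_1(A+\delta E_1\tilde A),\qquad N_1^+=(g^{21}+g^{22}N_1)O_1^{-1},\qquad (g^{22}-N_1^+g^{12})\tilde A .$$

The other modes are analogous. Restoring the normalizations changes $z$ by an equivalence and multiplies $\delta$ by an analytic factor near 1. The new $z$ is thus equivalent to

$$z+\delta(E_1\tilde A,E_2\tilde B,E_3\tilde C). \tag{10}$$

By Lemma 3(a), the change in $(x,y,\zeta,m)$ is $\delta$ times an analytic function. By (7), the changes in $w$, $m$, and $t$ are divisible by $t^3$, $t^6$, and $t^5$, and the change in $s$ is analytic. This proves the formula for $t\ne0$, and by continuity for $t=0$.

It suffices to check surjectivity at $p=0$. Block lower triangular triples fix $(w,\nu,m,t)$ and move the other coordinates in all directions. Indeed, $g^{11}$ moves $h$, $g^{21}$ moves $N_i$, and $g^{22}$ moves $\lambda$ and $\tilde A,\tilde B,\tilde C$.

The directions in (10), together with the equivalences, span all directions of $z$. Hence the upper right blocks give $(x,y,\zeta,m)$ any prescribed velocity $\delta(\dot x,\dot y,\dot\zeta,\dot m)$, to leading order. At $p=0$, the $(w,\nu,m,t)$-components of $\partial_g\vartheta$ are then $(\dot y,\dot\zeta,\dot m,\dot x/2)$, which are arbitrary. □

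## 7. The Behavior of ALS Near the Boundary

We now study descent maps with these speeds. The changes of variables below follow the usual power series approximation of a center manifold (Carr, 1981). Subscripts on $\varphi$ denote partial derivatives, a superscript $+$ denotes the next iterate, and $c$ denotes positive constants.

**Lemma 7.** *Let $\varphi$ and $\Theta$ be analytic near $0$ in $p=(s,w,m,t)$, where $w,t$ are scalar and $\dim m\ge1$. Suppose that $\varphi$ has a minimum with positive definite Hessian at $0$, and that $\varphi_t=0$ when $t=0$. Put $G=D(t)\nabla\varphi$ and $F(p)=p+D(t)\Theta(p)$, and assume*

$$\|\Theta\|=O(\|G\|),\qquad \varphi(p)-\varphi(F(p))\ge c\|G\|^2. \tag{11}$$

*Then there are an arbitrarily small neighborhood $\Omega$ of $0$ and an open set $\mathcal W\subset\Omega\cap\{t\ne0\}$, both mapped into themselves by $F$, such that*

*(a) every orbit starting in $\Omega$ with $t\ne0$ enters $\mathcal W$, converges, and has $|t_n|\asymp n^{-1/10}$;*

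*(b) for each $\bar p$, the points of $\mathcal W$ whose orbits converge to $\bar p$ form a null set.*

**Proof:** Let $\Omega$ be a small sublevel neighborhood of $0$. It is invariant by (11). Since $t^+/t=1+O(t^4)$, the sign of $t$ is preserved. We will subtract from $s$ an analytic function of $(w,m,t)$, and then from $w$ an analytic function of $(m,t)$. These substitutions preserve the form of $F$ and the estimates (11).

*Step 1: the variable $s$.* When $t=0$, only $s$ moves. Shift $s$ so that $\varphi_s=0$ on $\{s=0,t=0\}$. These points are fixed by $F$. Let $\Lambda=\partial s^+/\partial s$ there. The second-order terms of (11) on $\{w=m=t=0\}$ show that $\Lambda(0)$ is a strict contraction in the norm defined by $\varphi_{ss}(0)$. We use this norm for $s$.

Suppose that $s^+=t^ke(w,m)+O(t^{k+1})$ on $\{s=0\}$, as holds for $k=1$. Replacing $s$ by $s-t^k(\mathrm{Id}-\Lambda)^{-1}e$ raises $k$ by one. We may thus assume that $s^+=O(t^{14})$ on $\{s=0\}$.

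*Step 2: the variable $w$.* On $\{s=0\}$, (11) gives $\|G\|^2=O(t^{14}+|t|^3\|G\|)$, so $G=O(t^3)$. On this set, therefore,

$$w^+=w+t^6\beta(w,m,t),\qquad m^+=m+O(t^9),\qquad t^+=t+O(t^8),$$

with $\beta$ analytic. Divide (11) by $t^6$ and let $t\to0$. This gives

$$-\varphi_w\beta\ge c(\varphi_w^2+\beta^2)\quad\text{on }\{s=0,t=0\}.$$

As $\varphi_{ww}>0$, we can shift $w$ so that $\varphi_w=0$ on $\{s=0,w=t=0\}$. On that set, the inequality gives $\beta=0$ and $\partial_w\beta<0$.

Suppose that $w^+=t^ke(m)+O(t^{k+1})$ on $\{s=0,w=0\}$, as holds for $k=7$. Replacing $w$ by $w+t^{k-6}e/\partial_w\beta(0,m,0)$ raises $k$ by one, because $t^+/t=1+O(t^7)$ on $\{s=0\}$. We may thus assume that $w^+=O(t^{14})$ on $\{s=0,w=0\}$.

*Step 3: the variables $m$ and $t$.* On $\{s=0,w=0\}$ we still have $\varphi_t=O(t)$, since $\varphi_s$ and $\varphi_w$ vanish there at $t=0$. Hence (11) gives $\|G\|^2=O(t^{14}+t^6\|G\|)$, so $G=O(t^6)$ on this set. Altogether,

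$$\begin{aligned}
s^+&=\Lambda s+t^{14}e_1,\\
w^+&=(1-bt^6)w+t^3e_2s+t^{14}e_3,\\
m^+&=m+t^{12}\mu(m,t)+t^6(e_4s+e_5w),\\
t^+&=t-t^{11}\kappa(m,t)+t^5e_6s+t^8e_7w .
\end{aligned}\tag{12}$$

All coefficients are analytic functions of $p$, with $\|\Lambda\|\le1-c$ and $b\ge c$ on $\Omega$. At $(0,0,0,t)$, the decrease of $\varphi$ is $\varphi_{tt}(0)\kappa(0,0)t^{12}+O(t^{13})$, while $\|G\|^2\ge t^{10}\varphi_t^2\ge ct^{12}$. Hence $\kappa(0,0)>0$.

*Step 4: convergence.* By (12), the ratio $r=\|s\|/|t|^{13}$ satisfies $r^+\le(1-c)r+O(t)$. So it eventually falls below 1 and stays there. From then on, $t^+/t=1+O(t^7)$. The increments of $t^{-6}$ are bounded, so $\sum t_n^6=\infty$. The ratio $r=|w|/|t|^7$ now satisfies $r^+\le(1-ct^6)r+O(t^7)$, so it too falls below 1 and stays there.

For $\tau=t^{-10}$, (12) gives

$$\tau^+=\tau+\kappa_1(m,t)+t^{-6}(e_8s+e_9w), \tag{13}$$

with analytic coefficients and $\kappa_1(0,0)=10\kappa(0,0)>0$. Once both ratios are below 1, the increments of $\tau$ lie between two positive constants. Thus $|t_n|\asymp n^{-1/10}$ and $s_n,w_n\to0$. Since $\sum t_n^{12}<\infty$, the sequence $m_n$ converges. This proves (a) with

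$$\mathcal W=\{p\in\Omega:\ 0<|t|<\varepsilon,\ \|s\|<|t|^{13},\ |w|<|t|^7\},$$

for any small $\varepsilon>0$. Orbits starting in $\mathcal W$ have $\sum t_n^{12}=O(\varepsilon^2)$.

*Step 5: the limit depends on the start.* Take two starts in $\mathcal W$ that differ only in $m$, and let $\Delta$ denote differences between their orbits. By (13), their values of $t_n$ have the same sign and are uniformly comparable. Put

$$u_n=\|\Delta s_n\|+|\Delta w_n|,\qquad M_n=\max_{k\le n}\|\Delta m_k\|,\qquad E_n=M_n+\max_{k\le n}|\Delta t_k/t_k| .$$

The constants below do not depend on $\varepsilon$ or on the starts. The first two lines of (12) give

$$u_{n+1}\le(1-ct_n^6)u_n+O(|t_n|^{13}E_n).$$

Since $u_0=0$ and $t_{n+1}/t_n=1+O(t_n^{10})$, induction gives $u_n=O(|t_n|^7E_n)$.

By (13), it follows that $|\Delta\tau_{n+1}-\Delta\tau_n|=O(M_n+\varepsilon E_n)$. As $\Delta\tau_0=0$ and $\tau_n\ge cn$,

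$$|\Delta t_n/t_n|=O(|\Delta\tau_n|/\tau_n)=O(M_n+\varepsilon E_n).$$

For small $\varepsilon$, this yields $E_n=O(M_n)$.

The third line of (12) now gives $\|\Delta m_{n+1}-\Delta m_n\|=O(t_n^{12}M_n)$. Summing, we get $\|\Delta m_n-\Delta m_0\|=O(\varepsilon^2M_n)$. For small $\varepsilon$, therefore, $M_n\le2\|\Delta m_0\|$ and

$$\|\Delta m_n\|\ge\tfrac12\|\Delta m_0\|\quad\text{for all }n .$$

So for fixed $(s,w,t)$, at most one value of $m$ gives a start in $\mathcal W$ with limit $\bar p$. These starts form a Borel set, and (b) follows from Fubini's theorem. □

**Proof of Theorem 2:** *The open set.* Let $E$ be the component of $\partial_x\hat\Psi(0)$ orthogonal to the range of $\partial_q\hat\Psi(0)$. By Lemma 5, $E\ne0$, and on a small closed ball $\mathcal N$ about $0$,

$$\|\Psi(p)-T\|^2\ge c\|q\|^2,\qquad \langle E,\Psi(p)-T\rangle\ge ct^2-O(\|q\|^2).$$

Take $\mathcal N$ so small that Lemma 6 applies, all unfoldings of $\Psi(p)$ have rank $R$, and $\Psi$ is injective on $\mathcal N\cap\{t=0\}$. Let $\rho$ be given by Lemma 4.

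Put $X_0=T-\alpha E$, with $\alpha>0$ small and $\alpha\|E\|<\rho/4$. On $\mathcal N$,

$$\|X_0-\Psi(p)\|^2-\|X_0-T\|^2=\|\Psi(p)-T\|^2+2\alpha\langle E,\Psi(p)-T\rangle\ge c\|p\|^2 .$$

Hence, for every $X$ in a neighborhood of $X_0$, the function $\varphi(p)=\|X-\Psi(p)\|^2$ has a unique minimizer $p^*$ on $\mathcal N$. It is the only critical point near $0$, and its Hessian is positive definite. By Lemma 5, $\varphi_t=0$ at $t=0$. The minimizer over $\{t=0\}$ is therefore critical, and so equals $p^*$.

Fix such an $X$, with $\|X-T\|<\rho/3$. If $\gamma$ is slightly larger than $\varphi(p^*)$, then $f(\theta)<\gamma$ implies $\|[\![\theta]\!]-T\|<\rho$. By Lemma 4, $\theta$ is then $\theta(p)$ up to order and scaling, with $t\ne0$ and $\varphi(p)<\gamma$. Thus $\inf f=\varphi(p^*)$, and the infimum is not attained. This proves (i).

*Runs below $\gamma$.* By Lemma 6 and the chain rule,

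$$\|\Gamma(\Psi(p))\|\asymp\|D(t)\nabla\varphi(p)\| .$$

Lemmas 1 and 6 then show that, near $p^*$, a sweep is a map $F$ satisfying (11). Apply Lemma 7 with the origin moved to $p^*$. Choose $\Omega$ so that its closure contains no other critical point of $\varphi$, and reduce $\gamma$ so that $\mathcal N\cap\{\varphi<\gamma\}\subset\Omega$.

Every run below $\gamma$ has fitted arrays converging to some $\Psi(\bar p)$ with $\bar t=0$. By (5) and (7), its magnitudes are $\asymp t_n^{-6}\asymp n^{3/5}$. If $\bar p\ne p^*$, then $\varphi(\bar p)>\inf f$ and $\nabla\varphi(\bar p)\ne0$, so the limit is not stationary. Hence (ii) and (iii) follow once we prove (iv) and the almost sure uniqueness of the updates.

*Arbitrary starts.* Let $\widetilde{\mathcal W}$ be the open set of reordered and rescaled versions of $\theta(p)$, $p\in\mathcal W$. A sweep is a rational map $\mathcal F$ of the parameter space. The determinant of the normal equations of each update in a run is a rational function of $\theta_0$, and it is nonzero on $\widetilde{\mathcal W}$. Hence all updates are unique for almost every $\theta_0$.

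Fix $Y$ as in (iv), and let $\mathcal B$ be the set of starts with unique updates and limit $Y$. Every run from $\mathcal B$ enters $\widetilde{\mathcal W}$. By Lemma 7(b) and the injectivity of $\Psi$ on $\{t=0\}$, the set $\mathcal B\cap\widetilde{\mathcal W}$ is null. Since $\mathcal F$ is not invertible, one more argument is needed to conclude that $\mathcal B$ is null.

The Zariski closures of the images of $\mathcal F^n$ form a decreasing sequence of irreducible varieties. So they equal one variety $\mathcal V$ for all $n\ge k$, say. For almost every $\theta_0$ and every $n$, the point $\theta_{n+k}$ is nonsingular on $\mathcal V$, and $\mathcal F^{n+k}$ is a submersion into $\mathcal V$ at $\theta_0$. By the chain rule, $\mathcal F^k$ is then a submersion into $\mathcal V$ at $\theta_n$.

Suppose that $\mathcal B$ has positive measure. Choose such a $\theta_0\in\mathcal B$ that is also a density point of $\mathcal B$, and choose $n$ with $\theta_n\in\widetilde{\mathcal W}$. A submersion is locally a coordinate projection. Since $\mathcal F^{n+k}$ maps $\mathcal B$ into itself, $\mathcal B\cap\mathcal V$ has positive measure in $\mathcal V$ in every neighborhood of $\theta_{n+k}$. Points near $\theta_n$ that $\mathcal F^k$ maps into $\mathcal B$ also belong to $\mathcal B$. Hence $\mathcal B$ has positive measure in every neighborhood of $\theta_n$. This contradicts the fact that $\mathcal B\cap\widetilde{\mathcal W}$ is null, and proves (iv). □

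## 8. Conclusions and Discussion

We have considered whether ALS with random starts can bring the CP criterion down to its infimum when $I,J,K\ge R$. For almost all arrays that have an optimal solution, an open set of starts does so. For $R\ge1180$, there is an open set of arrays without an optimal solution for which almost no start does so. A small perturbation of the data does not remove this failure. On these arrays, the condition $f(\theta_n)\downarrow\inf f$ of Krijnen et al. (2008) is almost never met by ALS, although every run with sufficiently good fit is degenerate.

The result also bears on the interpretation of a degenerate run. The fitted arrays may converge while the factors diverge, and it is tempting to regard their limit as at least locally optimal in $\overline{\mathcal S}$. By Theorem 2, the limit need not even be stationary. Before such a limit is interpreted, its fit should therefore be optimized further within the boundary of $\mathcal S$.

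Theorem 2 has three limitations. First, it concerns ALS with exact unconstrained updates, and does not cover line searches, regularization, or simultaneous updates. Second, the gap between the limit of a run and the infimum is not bounded away from zero. The best of many runs may come close to the infimum, although none of them converges to it. Third, the open set may be small, and the bound 1180 comes from a construction chosen for ease of verification. We do not know the smallest number of factors for which the phenomenon occurs.
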